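# Combined Stochastic Counterpart and Stochastic Approximation Methods: Convergence, Rates, and a Sharp Relaxation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dussault, Labrecque, L'Ecuyer, and Rubinstein proposed six algorithms that update one parameter by stochastic approximation (SA) and another by relaxed stochastic counterpart steps. They proved convergence for the sequential one, with a strongly convex objective and coupled gains. We consider smooth objectives on a product of compact convex sets that are strongly convex only in each parameter separately, and whose stationary values contain no interval. Under standard error conditions, the sequential algorithm approaches the stationary set with probability one whenever the SA gains vanish and both gain series diverge. So do the other five if, in addition, the relaxation weight or the total SA gain per round tends to zero.

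Given a unique nondegenerate interior stationary point, regular estimators, and linearly growing samples, all six attain the rate $T^{-1/2}$ in the budget $T$ with sufficiently large harmonic gains. A constant weight gives only $T^{-1/4}$ under nondegenerate noise. Finally, if the weight tends to $\beta$ and the SA gain per round has a finite positive limit, the first parallel algorithm converges on every jointly strongly convex problem if and only if $\beta\le 1/2$.

**Keywords:** Stochastic counterpart, stochastic approximation, parallel algorithms, relaxation, convergence rate.

## 1. Introduction

Consider the minimization of

$$\ell(v,\theta)=E_v\{L(Y,\theta)\}\tag{1}$$

over $X=V\times\Theta$, when $\ell$ can only be estimated by simulation. The parameter $v$ acts on the law of the input $Y$, and $\theta$ acts on the sample performance $L$. A likelihood ratio turns one batch of runs into an estimate of the whole function $\ell(\cdot,\theta)$. Minimizing that estimate is the stochastic counterpart (SC) method [12]. For $\theta$, one often has only gradient estimates and uses stochastic approximation (SA) [8].

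Dussault, Labrecque, L'Ecuyer, and Rubinstein [7] combined the two methods in rounds. Round $i$ makes SA steps in $\theta$ with total gain $\tilde\gamma_i$, and moves $v$ a fraction $\beta_i$ of the way to an SC solution based on $N_i$ cycles. They gave one sequential and two parallel algorithms, each with an averaging version. Their Proposition 1 establishes convergence with probability one (w.p.1) for the sequential algorithm without averaging. It assumes joint strong convexity and, among other things,

$$\sum_i\min(\beta_i,\tilde\gamma_i)=\infty,\qquad \sup_i\frac{\tilde\gamma_i}{\beta_i}<\infty,\qquad \frac{\beta_i}{N_i\tilde\gamma_i}\to0.\tag{2}$$

This leaves three questions:

(i) Are joint convexity and the coupling conditions (2) needed?

(ii) When do the other five algorithms converge?

(iii) Do they attain the rate $T^{-1/2}$ in the budget $T$, as the experiments of [7] suggest?

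The $M/D/1$ example of [7] shows why these questions matter. Its best-performing gains violate (2), and its objective is not convex (Section 3.4).

Proposition 1 below replaces joint convexity by strong convexity in each parameter and a mild condition on the stationary values. It replaces (2) by divergence of the two gain series, which cannot be dropped. It gives convergence to the stationary set for the sequential algorithm, and for all six if $\beta_i\to0$ or $\tilde\gamma_i\to0$. Proposition 2 shows, under further smoothness and nondegeneracy assumptions, that the answer to (iii) is yes for large harmonic gains and no for constant $\beta_i$. Proposition 3 treats the first parallel algorithm when $\beta_i$ and $\tilde\gamma_i$ have limits, and determines exactly which limits guarantee convergence on jointly strongly convex problems. In particular, the theorem of [7] does *not* extend to that algorithm as it stands.

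The closest later results concern stochastic best-response schemes. Lei, Shanbhag, Pang, and Sen [10] allow simultaneous updates and reach the canonical rate, assuming a contractive proximal best-response map. Lei and Shanbhag [9] need only blockwise convexity, but update one randomly chosen block at a time and require summable errors. SC errors of order $i^{-1/2}$ do not qualify. Yang et al. [15] treat parallel nonconvex updates with a common diminishing weight, and Xu and Yin [14] use gradient steps in every block. Two-time-scale theory [4], [11], [13] covers nongradient systems, but takes the ratio of the gains to zero. Proposition 1 needs no contraction of the joint best response, no summability of the errors, and no condition on the ratio of the gains.

Several ingredients are borrowed. Comparison with noiseless trajectories over windows comes from the ODE method [8], and the condition on stationary values, with the way it is used, from Benaïm [2]. Our counterexample exploits the fact that gradient curves of convex functions can spiral [6]; see also the counterexamples in [3].

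Section 2 describes the algorithms and their errors. Section 3 proves the three propositions and returns to the queueing example.

## 2. The Algorithms and Their Errors

### 2.1. The Six Algorithms

Fix deterministic positive integers $M_i,N_i$, weights $\beta_i\in(0,1]$, and gains $\gamma_n>0$. Put $m_i=1+\sum_{j<i}M_j$ and $\tilde\gamma_i=\sum_{n=m_i}^{m_{i+1}-1}\gamma_n$. Let $\pi_\Theta$ be the projection on $\Theta$.

**Round $i$.**

(a) For $m_i\le n<m_{i+1}$, set
$$\theta_{n+1}=\pi_\Theta[\theta_n-\gamma_n\psi_n],\qquad \psi_n=\nabla_\theta\ell(v_i,\theta_n)+\zeta_n+\xi_n.$$

(b) Compute an approximate SC solution $\tilde v_i\in V$ and set
$$v_{i+1}=(1-\beta_i)v_i+\beta_i\tilde v_i.$$

Let $\mathcal F_n$ contain everything generated before SA step $n$. Here $\zeta_n$ is the conditional bias, and $E[\xi_n\mid\mathcal F_n]=0$. The algorithms differ in the value $\vartheta_i$ of $\theta$ that the SC represents.

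| Algorithm | SC data | $\vartheta_i$ |
|---|---|---|
| 1 (sequential) | fresh runs at $\vartheta_i$ | $\theta_{m_{i+1}}$ |
| 2 (parallel) | fresh runs at $\vartheta_i$ | $\theta_{m_i}$ |
| 1′ | fresh runs at $\vartheta_i$ | mean of the SA iterates of round $i$ |
| 2′ | fresh runs at $\vartheta_i$ | mean of those of round $i-1$ |
| 3, 3′ | the runs of step (a) | mean of those of round $i$ |

Let $\omega_i$ be the diameter of $\{\theta_n:m_{i-1}\le n\le m_{i+1}\}$. Put $\omega_i'=\omega_i$ for Algorithms 3 and 3′, and $\omega_i'=0$ otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, and $C$ for constants that may change from line to line.

Let $v^*(\theta)$ and $\theta^*(v)$ be the partial minimizers of $\ell$, and define

$$G(v,\theta)=|v-v^*(\theta)|+|\theta-\theta^*(v)|,\qquad S=\{x\in X:G(x)=0\}.$$

Under (i) below, $S$ is the set of first-order stationary points of the constrained problem.

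**Assumption 1**

*(i) $V$ and $\Theta$ are compact and convex, and $\ell$ is $C^2$ near $X$. On $X$, one has $\nabla_v^2\ell\succeq\mu I$ and $\nabla_\theta^2\ell\succeq\mu I$ with $\mu>0$, and $\nabla^2\ell$ has operator norm at most $\Lambda$. The set $\ell(S)$ has empty interior.*

*(ii) $\gamma_n\to0$, $\sum_n\gamma_n=\infty$, and $\sum_i\beta_i=\infty$.*

*(iii) $\zeta_n\to0$ w.p.1, and $\sum_n\gamma_n^2E|\xi_n|^2<\infty$.*

*(iv) $|\tilde v_i-v^*(\vartheta_i)|\le\eta_i+K_1\omega_i'$, where $K_1$ is a constant, $\eta_i\ge0$ is $\mathcal F_{m_{i+1}}$-measurable, and for every $\varepsilon>0$,*
$$P[\eta_i>\varepsilon\mid\mathcal F_{m_i}]\to0\ \text{ w.p.1},\qquad \sum_i\beta_i^2P[\eta_i>\varepsilon]<\infty.$$

**Remark 1** This contains the setting of [7, Proposition 1], where $S$ is a single point. Lemma 2 of [7] bounds the conditional second moment of the SC error by $C/N_i$ and its fourth moment by $C/N_i^2$. With their conditions $N_i\to\infty$ and $\sum\beta_i^2/N_i^2<\infty$, Markov's inequality gives (iv). Their proof applies the curvature bound to the sample function and treats the noise as a martingale difference. We read both properties as part of their hypotheses.

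### 2.2. The Error of the Stochastic Counterpart

We now derive (iv) for regenerative estimators. The argument covers the reused data of Algorithm 3 and needs no convexity of the sample function.

**Assumption 2** *One has $\ell=\ell_1/\ell_2$, where $\ell_1,\ell_2$ are $C^3$ near $X$ and $\ell_2>0$. The sample function of round $i$ is $\bar\ell_i=Y_{i1}/Y_{i2}$, with*

$$(Y_{i1},Y_{i2})(v)=\frac1{N_i}\sum_{j=1}^{N_i}(\ell_1,\ell_2)(v,\vartheta_{ij})+D_i(v),$$

*where cycle $j$ is simulated at $\vartheta_{ij}$. The error $D_i=(D_{i1},D_{i2})$ and its $C^2(V)$ norm $d_i$ satisfy*

$$E[D_i\mid\mathcal F_{m_i}]=0,\qquad E[d_i^4\mid\mathcal F_{m_i}]\le K_2/N_i^2.$$

*Finally, $|\tilde v_i-\tilde v_i^*|^2\le\epsilon_i$ for a deterministic tolerance $\epsilon_i$, where $\tilde v_i^*$ minimizes $\bar\ell_i$ on $V$. If $Y_{i2}$ vanishes somewhere, $\tilde v_i^*\in V$ is arbitrary.*

For instance, the conditions on $D_i$ hold when the centered cycle totals are martingale differences with bounded conditional fourth moments in a Hilbert Sobolev space embedded in $C^2(V)$. This follows from Burkholder's inequality.

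**Lemma 1** *Let Assumptions 1(i) and 2 hold.*

*(a) Assumption 1(iv) holds if $N_i\to\infty$, $\epsilon_i\to0$, and $\sum\beta_i^2/N_i^2<\infty$.*

*(b) If $x^*=(v^*,\theta^*)\in S$ is interior to $X$, then $\tilde v_i=v^*(\theta_{m_i})+\chi_i+r_i$, where*

$$\chi_i=-[\nabla_v^2\ell(x^*)]^{-1}J_i(x^*),\qquad J_i=\nabla_v\big[(D_{i1}-\ell D_{i2})/\ell_2\big].$$

*Moreover, $E[\chi_i\mid\mathcal F_{m_i}]=0$, $E|\chi_i|^2\le C/N_i$, and*

$$\|r_i\|_2\le C\big(N_i^{-1}+N_i^{-1/2}\|\theta_{m_i}-\theta^*\|_2+\|\omega_i\|_2+\sqrt{\epsilon_i}\big).\tag{3}$$

**Proof:** Let all $\vartheta_{ij}$ lie within distance $\omega$ of a point $\theta\in\Theta$. If $d_i+\omega$ is below a small constant, then $Y_{i2}$ is bounded away from zero. Expanding the ratio gives, uniformly in $v$,

$$\nabla\bar\ell_i(v)=\nabla_v\ell(v,\theta)+J_i(v,\theta)+O(d_i^2+\omega).\tag{4}$$

Both $J_i$ and its Lipschitz constant are $O(d_i)$. Adding the optimality inequalities of $\tilde v_i^*$ and $v^*(\theta)$, and using the strong convexity of $\ell(\cdot,\theta)$, we obtain

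$$|\tilde v_i^*-v^*(\theta)|\le C(d_i+\omega).\tag{5}$$

If $d_i+\omega$ is not small, (5) holds because $V$ is bounded. Taking $\theta=\vartheta_i$, $\omega=\omega_i'$, and $\eta_i=Cd_i+\sqrt{\epsilon_i}$, we get (a) from Markov's inequality.

For (b), take $\theta=\theta_{m_i}$ and $\omega=\omega_i$, and put $s=d_i+\omega_i+|\theta-\theta^*|$. If $s$ is below a small constant, both minimizers are within $Cs$ of $v^*$ and hence interior. Then (4) and (5) give

$$0=\nabla_v^2\ell(x^*)(\tilde v_i^*-v^*(\theta))+J_i(x^*)+O(d_is+\omega_i).$$

Thus $|r_i|\le C(d_is+\omega_i)+\sqrt{\epsilon_i}$. If $s$ is not small, the same bound follows from (5) and $|\chi_i|\le Cd_i$. Since $d_is\le C(d_i^2+\omega_i+d_i|\theta-\theta^*|)$, conditioning on $\mathcal F_{m_i}$ yields (3). The claims on $\chi_i$ hold because it is a fixed bounded linear function of $D_i$. ∎

## 3. Convergence

### 3.1. Unrelated Gains

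Number all elementary updates consecutively, with each update of $v$ following the SA steps of its round. Let $x_k$ be the value of $(v,\theta)$ before update $k$.

**Proposition 1** *Let Assumption 1 hold. For the algorithms other than Algorithm 1, assume also that*

$$\min(\beta_i,\ \tilde\gamma_{i-1}+\tilde\gamma_i)\to0.\tag{6}$$

*Then, w.p.1, $\ell(x_k)$ converges and $\operatorname{dist}(x_k,S)\to0$. If $S$ is finite, $x_k$ converges w.p.1 to a point of $S$.*

**Proof:** Discard finitely many rounds so that $\gamma_n\le1/\Lambda$, and put $\kappa=\Lambda/\mu$. The optimality inequalities show that both partial minimizers are $\kappa$-Lipschitz.

We first describe the two kinds of update in a common form. Let $p$ be the block being updated, $q$ the other block, and $\mathcal R(q)$ the partial minimizer in $p$. Define the *length* $a_k\in(0,1]$ and the noiseless map $\Gamma_k$ of update $k$ by

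$$\begin{aligned}
a_k&=\beta_i,&\Gamma_k(p;q)&=(1-\beta_i)p+\beta_iv^*(q)&&\text{(SC)},\\
a_k&=\mu\gamma_n,&\Gamma_k(p;q)&=\pi_\Theta[p-\gamma_n\nabla_\theta\ell(q,p)]&&\text{(SA)}.
\end{aligned}$$

In both cases,

$$|\Gamma_k(p;q)-\Gamma_k(p';q')|\le(1-a_k)|p-p'|+\kappa a_k|q-q'|,\qquad \Gamma_k(\mathcal R(q);q)=\mathcal R(q).\tag{7}$$

If a noiseless update takes $y\in X$ to $y^+$, then

$$|y^+-y|\ge a_k|p-\mathcal R(q)|,\qquad \ell(y)-\ell(y^+)\ge\frac{\mu}{2a_k}|y^+-y|^2.\tag{8}$$

The first inequality follows from (7). For SA, the second is the usual descent inequality for $\gamma_n\le1/\Lambda$. For SC, strong convexity gives a decrease of at least $\beta_i\mu|p-\mathcal R(q)|^2/2$, which is the stated bound.

Define a companion sequence $\hat x_k\in X$ with the same starting point as $x_k$. Its active block is updated by $\Gamma_k$, with first argument taken from $\hat x_k$ and second argument taken from the *actual* iterate $x_k$. Write $z_k=x_k-\hat x_k$, with components $u_i=v_i-\hat v_i$ and $w_n=\theta_n-\hat\theta_n$.

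Finally, divide the updates into consecutive *epochs*. An epoch ends as soon as each block has accumulated length at least 1 within it. Epochs are deterministic and, by Assumption 1(ii), finite. The block updated last has total length at most 2 in the epoch, and we call it *slow*. The other, *fast*, block may have arbitrarily large total length. The roles may change from one epoch to the next.

For an epoch running from index $s$ to index $t$, let $y_s,\dots,y_t$ be the noiseless trajectory of the maps $\Gamma_k$ with $y_s=\hat x_s$. The rest of the proof rests on three lemmas.

**Lemma 2** *Let $\Delta=\ell(y_s)-\ell(y_t)$. With $C$ depending only on $\mu$ and $\Lambda$,*
$$G(y_s)+\max_{s\le k\le t}|y_k-y_s|\le C\sqrt\Delta.$$

**Proof:** Put $\delta=2\sqrt{\Delta/\mu}$. By (8) and Cauchy–Schwarz, any set of updates of total length at most 2 has total displacement at most $\delta$. If its length is also at least 1, then by (8) the active block is within $\delta$ of its partial minimizer at one of those updates.

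Let $p_k$ and $q_k$ now be the fast and slow blocks of $y_k$. Then $|q_k-q_s|\le\delta$ throughout the epoch. Apply the preceding observation to the shortest initial run of fast updates having length at least 1. It gives an index $k$ with $|p_k-p_s|\le\delta$ and $|p_k-\mathcal R(q_k)|\le\delta$. Hence $|p_s-\mathcal R(q_s)|\le(2+\kappa)\delta$.

At every fast update, (7) gives
$$|p_{k+1}-\mathcal R(q_s)|\le(1-a_k)|p_k-\mathcal R(q_s)|+a_k\kappa\delta.$$
So $|p_k-\mathcal R(q_s)|\le(2+\kappa)\delta$ throughout, which bounds the displacement. The slow block is within $\delta$ of its partial minimizer at some update. By the displacement bound and Lipschitz continuity, it is within $C\delta$ of it at index $s$. ∎

**Lemma 3** *Let $\|\cdot\|$ be either $|\cdot|$ on a fixed sample path or $\|\cdot\|_2$. Let $Z=\max_{s\le k\le t}\|z_k\|$. Then $\max_{s\le k\le t}\|\hat x_k-y_k\|\le CZ$, with $C$ depending only on $\kappa$.*

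**Proof:** Let $P_k$ be the norm of the fast component of $\hat x_k-y_k$, and $Q_k$ the running maximum of the norm of its slow component. Both start at zero. At fast updates, (7) gives $P_{k+1}\le(1-a_k)P_k+\kappa a_k(Q_k+Z)$. Hence $P_k\le\kappa(Q_k+Z)$ throughout. At slow updates,
$$Q_{k+1}+Z\le Q_k+Z+\kappa a_k(P_k+Z)\le[1+\kappa(\kappa+1)a_k](Q_k+Z).$$
The slow lengths sum to at most 2, so $Q_k+Z\le e^{2\kappa(\kappa+1)}Z$. ∎

**Lemma 4** *W.p.1, $w_n\to0$ and $u_i\to0$. The first assertion does not require (6).*

**Proof:** We use an elementary fact. Suppose $a_l\in[0,1]$, $\sum a_l=\infty$, and $\sum c_l$ converges. Then

$$t_{l+1}\le(1-a_l)t_l+a_lb_l+c_l\quad\Longrightarrow\quad\limsup t_l\le\limsup b_l.\tag{9}$$

To reduce this to the case $c_l=0$, add $\sum_{j\ge l}c_j$ to both $t_l$ and $b_l$.

Let $A_n=w_n-\gamma_n[\nabla_\theta\ell(v_i,\theta_n)-\nabla_\theta\ell(v_i,\hat\theta_n)]$. This vector is bounded and $\mathcal F_n$-measurable, and $|A_n|\le(1-\mu\gamma_n)|w_n|$. Since the projection is nonexpansive, Young's inequality gives

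$$|w_{n+1}|^2\le(1-\mu\gamma_n)|w_n|^2+\frac{3\gamma_n}{\mu}|\zeta_n|^2-2\gamma_n\langle A_n,\xi_n\rangle+2\gamma_n^2|\xi_n|^2.\tag{10}$$

By Assumption 1(iii) and martingale convergence, the last two terms have convergent sums w.p.1. Thus (9) gives $w_n\to0$.

Next,

$$u_{i+1}=(1-\beta_i)u_i+\beta_i[\tilde v_i-v^*(\theta_{m_{i+1}})].\tag{11}$$

The bracket has norm at most $\min(\eta_i,\operatorname{diam}V)+C\omega_i$, and the second term is absent for Algorithm 1. We treat the contributions of the two terms separately.

The first term is at most $\varepsilon+CI_i$, where $I_i=\mathbf 1\{\eta_i>\varepsilon\}$. By Assumption 1(iv), $E[I_i\mid\mathcal F_{m_i}]\to0$, and $\sum\beta_i(I_i-E[I_i\mid\mathcal F_{m_i}])$ is an $L^2$-bounded martingale. Applying (9) and letting $\varepsilon\downarrow0$ along a sequence shows that this contribution vanishes.

For the second term, let $\hat\omega_i$ be the diameter of $\{\hat\theta_n:m_i\le n\le m_{i+1}\}$, so that $\omega_i\le\hat\omega_{i-1}+\hat\omega_i+o(1)$. With $t_i=|\hat\theta_{m_i}-\theta^*(v_i)|$, boundedness of the gradient and (7) give

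$$\hat\omega_i\le\min(C\tilde\gamma_i,2t_i),\qquad t_{i+1}\le e^{-\mu\tilde\gamma_i}t_i+C\beta_i.$$

By telescoping, $\sum_W(1-e^{-\mu\tilde\gamma_i})t_i\le C$ on every interval $W$ of rounds with $\sum_W\beta_i\le3$.

Call round $i$ *long* if $\tilde\gamma_i>\varepsilon$. The sum of $\hat\omega_i$ over the long rounds of $W$ is bounded by a constant depending on $\varepsilon$. By (6), both $\beta_i$ and $\beta_{i+1}$ tend to zero along long rounds. On the other rounds, $\hat\omega_i\le C\varepsilon$.

Now partition the rounds into intervals $W_l$ with $1\le\sum_{W_l}\beta_i\le2$. Applying these bounds to $W_l$ together with the preceding round gives $\limsup_l\sum_{W_l}\beta_i\omega_i\le C\varepsilon$. These sums therefore tend to zero. Since $\prod_{W_l}(1-\beta_i)\le e^{-1}$, the second contribution to (11) vanishes too. ∎

We return to the proposition. Let $k_j$ be the start of epoch $j$, let $f_j=\ell(\hat x_{k_j})$, and let $\Delta_j$ be the noiseless decrease in that epoch. The lemmas give, w.p.1,

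$$f_{j+1}\le f_j-\Delta_j+o(1),\qquad G(\hat x_{k_j})^2\le C\Delta_j.\tag{12}$$

Suppose $\liminf f_j<\limsup f_j$. Since $\ell(S)$ is compact with empty interior, some interval $[c_1,c_2]$ with $c_1<c_2$ lies strictly between these limits and misses $\ell(S)$. On $\ell^{-1}[c_1,c_2]$, the function $G$ is bounded away from zero. For large $j$, (12) therefore gives $f_{j+1}<f_j$ when $f_j\in[c_1,c_2]$, and $f_{j+1}\le c_2$ when $f_j<c_1$. Thus $f_j$ eventually stays at or below $c_2$, a contradiction.

Hence $f_j$ converges, and (12) gives $\Delta_j\to0$. By Lemmas 2–4, $G(\hat x_{k_j})\to0$, and all iterates of epoch $j$ are within $o(1)$ of $\hat x_{k_j}$. This proves the first two claims. It also shows that $x_{k+1}-x_k\to0$, which gives the last one. ∎

**Remark 2** Neither divergence condition can be dropped, even for $\ell=v^2+\theta^2$. If $\sum\beta_i<\infty$, a single late SC error is thereafter multiplied by $\prod_j(1-\beta_j)>0$ and never disappears. The same happens to an SA error if $\sum\gamma_n<\infty$.

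### 3.2. Rates of Convergence

Let $T_i=\sum_{j\le i}(M_j+N_j)$ be the budget used by the first $i$ rounds.

**Proposition 2** *Let Assumptions 1(i) and 2 hold, with $S=\{x^*\}$, $x^*$ interior, and $\nabla^2\ell(x^*)\succ0$. Let $M_i/i$ and $N_i/i$ have finite positive limits, and take*
$$\gamma_n=\gamma_0/n,\qquad\beta_i=\min(1,\beta_0i^{-b}),\qquad \beta_0>0,\quad 0\le b\le1.$$
*Assume $\epsilon_i=O(i^{-2})$, $\|\zeta_n\|_2=O(n^{-1/2})$, and $\sup_n\|\xi_n\|_2<\infty$.*

*There is a constant $A$, depending only on $\ell$ and $X$, with the following property. If $\gamma_0\ge A$, and also $\beta_0\ge A$ when $b=1$, then in all six algorithms the iterates of round $i$ satisfy*

$$\|x_k-x^*\|_2=O\big(T_i^{-(1+b)/4}\big).$$

*If moreover $b=0$ and $\liminf N_iE|\chi_i|^2>0$, then $\|v_{i+1}-v^*\|_2$ has exact order $T_i^{-1/4}$.*

**Proof:** Put $\phi=(\ell-\ell(x^*))^{1/2}$. By nondegeneracy and compactness, $\phi(x)$ is bounded above and below by positive multiples of $|x-x^*|$. Since $|\nabla\ell|\le C\phi$, the function $\phi$ is Lipschitz. Near $x^*$ the partial minimizers are interior, so $|x-x^*|\le C|\nabla\ell(x)|\le CG(x)$. By compactness, $\phi\le CG$ on $X$.

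Lemma 2 now gives $\phi(y_t)\le\rho\,\phi(y_s)$, where $\rho<1$ depends only on $\ell$ and $X$. Let $\phi_j=\|\phi(\hat x_{k_j})\|_2$, and let $Z_j$ be the largest $\|z_k\|_2$ in epoch $j$. By Lemma 3, for $k$ in that epoch,

$$\phi_{j+1}\le\rho\phi_j+CZ_j,\qquad\|x_k-x^*\|_2\le C(\phi_j+Z_j).\tag{13}$$

Choose $A$ so that $A'=A\min(1,\mu)$ satisfies $A'\ge4$ and $\rho e^{4/A'}<1$. Since $\tilde\gamma_i\sim2\gamma_0/i$, we have $\min(\beta_i,\mu\tilde\gamma_i)\ge A'/i$ for large $i$.

Over the rounds meeting an epoch, these minima sum to at most 4: the complete rounds contribute at most 2, and the two end rounds at most 1 each. Hence, if epoch $j$ starts in round $i_j$, then eventually $i_{j+1}\le e^{4/A'}i_j$. Multiplying the first inequality of (13) by $i_{j+1}^p$ shows that, for $0<p\le1$,

$$\|z_k\|_2=O(i^{-p})\quad\Longrightarrow\quad\|x_k-x^*\|_2=O(i^{-p}).\tag{14}$$

To bound $z_k$, we use a form of Chung's lemma [5]. If $0<p\le2$, $4/l\le a_l\le1$, and $t_{l+1}\le(1-a_l)t_l+Ca_ll^{-p}$ for large $l$, then $t_l=O(l^{-p})$. Indeed, for $B\ge2C$, the bound $t_l\le Bl^{-p}$ implies $t_{l+1}\le Bl^{-p}(1-2/l)\le B(l+1)^{-p}$.

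Applied to the expectation of (10), this gives $\|w_n\|_2=O(n^{-1/2})=O(1/i)$. Also, $\|\omega_i\|_2\le C(\tilde\gamma_{i-1}+\tilde\gamma_i)=O(1/i)$.

Split the solution of (11) as $u_i=u_i'+u_i''$, where $u_i'$ is driven by $\chi_i$. By orthogonality and (3),

$$\begin{aligned}
\|u'_{i+1}\|_2^2&\le(1-\beta_i)\|u_i'\|_2^2+C\beta_i\,i^{-1-b},\\
\|u''_{i+1}\|_2&\le(1-\beta_i)\|u_i''\|_2+C\beta_i\big(i^{-1}+i^{-1/2}\|\theta_{m_i}-\theta^*\|_2\big).
\end{aligned}$$

The first line gives $\|u_i'\|_2=O(i^{-(1+b)/2})$. Since $\Theta$ is bounded, the second gives $\|u_i''\|_2=O(i^{-1/2})$. Then (14) yields $\|\theta_{m_i}-\theta^*\|_2=O(i^{-1/2})$. Substituting this back gives $\|r_i\|_2=O(1/i)$ and $\|u_i''\|_2=O(1/i)$. A second use of (14) proves the upper bound, because $T_i$ has order $i^2$.

For the lower bound, $v_{i+1}-v^*-\beta_i\chi_i-\beta_ir_i$ is $\mathcal F_{m_i}$-measurable, and hence orthogonal to $\chi_i$. Therefore $\|v_{i+1}-v^*\|_2\ge\beta_i\|\chi_i\|_2-O(1/i)$. When $b=0$, the right side has order $i^{-1/2}$. ∎

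### 3.3. The Parallel Algorithm with Long SA Phases

Condition (6) fails for some natural choices. Take $\gamma_n=1/n$, $M_i=N_i=2^i$, and a constant weight. These sequences satisfy all the gain conditions of [7], and $\tilde\gamma_i\to\ln2$.

**Proposition 3** *Fix gains satisfying Assumption 1(ii), with $\beta_i\to\beta\in[0,1]$ and $\tilde\gamma_i\to\tau\in[0,\infty]$.*

*(a) Suppose $\beta\le1/2$ or $\tau\in\{0,\infty\}$. Then Algorithm 2 converges w.p.1 to the minimizer whenever Assumption 1 holds and $\nabla^2\ell\succ0$ on $X$.*

*(b) Suppose $\beta>1/2$ and $0<\tau<\infty$. Then there is such a problem, with $v\in\mathbb R$, $\theta\in\mathbb R^3$, and an interior minimizer, on which Algorithm 2 does not converge, although all errors are zero after finitely many rounds.*

Part (a) differs from the familiar rule that halving *both* block updates preserves descent. Here the update of $\theta$ is not damped.

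**Proof of (a):** Proposition 1 covers $\beta=0$ and $\tau=0$, so let both be positive. Let $\nabla^2\ell\succeq\lambda I$ with $\lambda>0$, so that $S=\{x^*\}$. By Borel–Cantelli and Lemma 4, we may fix a sample path on which $\eta_i\to0$ and $w_n\to0$.

For $f=\ell(v_i,\cdot)$, $u\in\Theta$, and $\gamma_n\le1/\Lambda$, the standard projected-gradient inequality [1, Lemma 2.3] reads

$$2\gamma_n[f(\hat\theta_{n+1})-f(u)]\le|\hat\theta_n-u|^2-|\hat\theta_{n+1}-u|^2.$$

Sum it over a round, using the fact that $f(\hat\theta_n)$ is nonincreasing. Any subsequence of rounds $i$ has a further subsequence along which $(v_{i+j},\theta_{m_{i+j}})\to(p_j,q_j)$ for every $j\in\mathbb Z$. With $\sigma=1/(2\tau)\ge0$, the limits satisfy

$$p_{j+1}=(1-\beta)p_j+\beta v^*(q_j)$$

and, for all $u\in\Theta$,

$$F_j:=\ell(p_j,q_{j+1})\le\ell(p_j,u)+\sigma\big(|q_j-u|^2-|q_{j+1}-u|^2\big).\tag{15}$$

Choose $u=(1-\beta)q_j+\beta q_{j-1}$. Then

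$$(p_j,u)=(1-\beta)(p_{j-1},q_j)+\beta\,(v^*(q_{j-1}),q_{j-1}).$$

Let $A_j$ be the distance between the two points on the right, and let $B_j=|p_{j-2}-v^*(q_{j-1})|$. Strong convexity gives $\ell(v^*(q_{j-1}),q_{j-1})\le F_{j-2}-\lambda B_j^2/2$, and hence

$$\ell(p_j,u)\le(1-\beta)F_{j-1}+\beta F_{j-2}-\tfrac{\lambda\beta}{2}\big[(1-\beta)A_j^2+B_j^2\big].$$

With $\delta_j=q_{j+1}-q_j$, the last parenthesis in (15) equals

$$-|\delta_j|^2-2\beta\langle\delta_j,\delta_{j-1}\rangle\le-(1-\beta)|\delta_j|^2+\beta|\delta_{j-1}|^2.$$

Thus $\mathcal E_j=F_j+\beta F_{j-1}+\sigma\beta|\delta_j|^2$ satisfies

$$\mathcal E_j-\mathcal E_{j-1}\le-\sigma(1-2\beta)|\delta_j|^2-\tfrac{\lambda\beta}{2}\big[(1-\beta)A_j^2+B_j^2\big].$$

By hypothesis $\sigma(1-2\beta)\ge0$, so the bounded sequence $\mathcal E_j$ is nonincreasing. As $j\to-\infty$, it follows that $B_j\to0$. Also $\sigma\delta_j\to0$, because $\sigma>0$ implies $\beta\le1/2$ and $|\delta_j|\le A_{j+1}\to0$.

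By these two facts and (15), every limit point of $(p_j,q_{j+1})$ as $j\to-\infty$ lies in $S$. Hence $\mathcal E_j$ tends, as $j\to-\infty$, to its least possible value $(1+\beta)\ell(x^*)$. Being nonincreasing, it is constant. So $F_j=\ell(x^*)$ for all $j$, and $(p_0,q_0)=x^*$.

This proves $(v_i,\theta_{m_i})\to x^*$. The remaining iterates converge too, since $|\hat\theta_n-\theta^*(v_i)|$ does not increase within a round. ∎

**Proof of (b):** We build an objective on which each SA phase makes half a turn of a spiral. Let $V=[-1,1]$, and let $\Theta\subset\mathbb R^3$ be the closed ball of radius 10 about the origin. Write $\theta=(s_1,s_2,s_3)$, $e_1=(1,0,0)$, and $\bar v=\beta/(2-\beta)$.

Since $\beta>1/2$, we can choose $c\in(0,1)$, and then an integer $m\ge3$, such that

$$c+(1+3c)\frac{1-\beta}{\beta}<1,\qquad R:=c+(1+c)\cos^m(\pi/m)>1.$$

Let $h$ be the affine function with $h(\bar v)=c$ and $h(-\bar v)=-R$. As $R<1+2c$,

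$$h(1)=c+(c+R)\frac{1-\beta}{\beta}<1,\qquad h(0)<0,\qquad h(-1)<-1.\tag{16}$$

Put $\varphi_j=\pi(1-j/m)$ and $\alpha=(\ln R)/\tau$, and define

$$g_j(v,\theta)=s_2\cos\varphi_j-(s_1-h(v))\sin\varphi_j,\qquad U(v,s_1,s_2,s_3)=(-v,-s_1,s_3,s_2).$$

For a large $K$, let

$$\ell=\frac\alpha2|\theta|^2+\frac{(v-2s_1)^2}{2K}+\sum_{j=1}^mK^{m+1-j}\big[(g_j)_+^3+(g_j\circ U)_+^3\big].\tag{17}$$

This function is $C^2$, strongly convex, and invariant under $U$. By (16), it vanishes at the origin, which is therefore its minimizer.

*The SC step.* At $(1,e_1)$, (16) shows that $g_j$ and $g_j\circ U$ are negative for $1\le j<m$. For $j=m$, they do not depend on $v$. Hence there is $r\in(0,1/2)$, independent of $K$, such that $\partial_v\ell(1,\theta)=(1-2s_1)/K<0$ on the closed ball $B^+$ of radius $r$ about $e_1$. So $v^*(\theta)=1$ on $B^+$. By symmetry, $v^*(\theta)=-1$ on $B^-=-B^+$.

*The SA phase.* Let $\Phi_t$ be the gradient flow of $f=\ell(\bar v,\cdot)$ on $\mathbb R^3$. Consider the polygonal path with vertices

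$$P_j=ce_1+(1+c)\cos^j(\pi/m)\,(\cos\varphi_j,\sin\varphi_j,0),\qquad0\le j\le m.$$

It runs from $P_0=-e_1$ to $P_m=Re_1$. At a point with polar coordinates $(\varrho,\varphi)$ about $ce_1$ in the plane $s_3=0$, one has $g_j(\bar v,\cdot)=\varrho\sin(\varphi-\varphi_j)$. Consequently, at $v=\bar v$:

- $P_j$ is the orthogonal projection of $P_{j-1}$ on $\{g_j\le0\}$, and $g_l\le0$ on the edge $[P_{j-1},P_j]$ for $l<j$.
- That edge has direction $-\nabla_\theta g_j$, whose first coordinate is nonnegative. Thus $s_1\le R$ on the path, and $g_l\circ U=-(R-s_1)\sin\varphi_l\le0$ there for every $l$.
- All cubic terms vanish on the segment $[e_1,Re_1]$.

On edge $j$, therefore, $\nabla f=3K^{m+1-j}g_j^2\nabla_\theta g_j+O(K^{m-j})$. On $[e_1,Re_1]$, one has $\nabla f=\alpha\theta+O(1/K)$.

Define a comparison curve $y(t)$ starting at $P_0$. On edge $j$, it follows $\dot y=-3K^{m+1-j}g_j^2\nabla_\theta g_j$ until $g_j=K^{-1/2}$, and then jumps to $P_j$. Since $\dot g_j=-3K^{m+1-j}g_j^2$, this takes time at most $K^{j-m-1/2}$. After reaching $P_m$, at a time $O(K^{-1/2})$, it follows $\dot y=-\alpha y$ until time $\tau$. In this last stage it stays on $[e_1,Re_1]$, and it ends at $e_1+O(K^{-1/2})$.

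Between jumps, monotonicity of $\nabla f$ gives
$$\frac{d}{dt}|\Phi_t(-e_1)-y(t)|\le|\dot y+\nabla f(y)|$$
almost everywhere. The integral of the right side and the total size of the jumps are both $O(K^{-1/2})$. So $\Phi_t(-e_1)=y(t)+O(K^{-1/2})$ uniformly on $[0,\tau]$.

By strong convexity, $\Phi_\tau$ is Lipschitz with constant $e^{-\alpha\tau}=1/R$. For $\theta\in B^-$ and $K$ large,

$$|\Phi_\tau(\theta)-e_1|\le r/R+O(K^{-1/2})<r,$$

and the trajectories stay within distance 5 of the origin. Fix such a $K$. Euler's method converges uniformly, and the flow depends continuously on $v$ and on time. Hence there is $r'>0$ such that, for all large $i$, an exact SA phase with $|v_i-\bar v|\le r'$ maps $B^-$ into $B^+$.

*The cycle.* If $\theta_{m_i}\in B^-$, the exact SC solution is $-1$. Since $\bar v-\beta(1+\bar v)=-\bar v$,

$$v_{i+1}+\bar v=(1-\beta_i)(v_i-\bar v)+(\beta-\beta_i)(1+\bar v).\tag{18}$$

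Thus every sufficiently late exact round maps $\mathcal Z=\{v\in V:|v-\bar v|\le r'\}\times B^-$ into $U\mathcal Z$. By symmetry, it maps $U\mathcal Z$ into $\mathcal Z$. These compact sets are disjoint, so a trajectory that enters $\mathcal Z$ at a late round does not converge.

Assumption 1 permits finitely many arbitrary deterministic errors, and these can produce such an entry. Take $\tilde v_i=\bar v$ for a long initial stretch, and choose the last bias $\zeta_n$ of that stretch so that $\theta$ lands on $-e_1$. ∎

**Remark 3** Assumption 1(v) of [7] requires in effect that $\nabla_v\ell(v^*(\theta),\theta)=0$ for all $\theta$. To meet it, take $V=[-2,2]$ and add $K'(|v|-1)_+^3$ to (17). This leaves the SA steps, and hence $r'$, unchanged. For large $K'$, it makes $v^*(\theta)$ interior and perturbs (18) arbitrarily little. With the doubling schedule above and any constant weight $\beta>1/2$, Algorithm 2 then fails on a problem satisfying every hypothesis of [7, Proposition 1].

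### 3.4. An Illustration

**Example 1** The $M/D/1$ problem of [7] minimizes

$$\ell(v,\theta)=\theta+\frac{v\theta^2}{2(1-v\theta)}+\frac1v+\frac1\theta\qquad\text{on }[0.1,1.3]\times[0.1,0.7].$$

With $u=1-v\theta$, its second derivatives are

$$\ell_{vv}=\frac{\theta^3}{u^3}+\frac2{v^3},\qquad\ell_{\theta\theta}=\frac v{u^3}+\frac2{\theta^3},\qquad\ell_{v\theta}=\frac\theta{u^3}.$$

The first two are positive. At $(1.3,0.7)$, the three values are about $471$, $1789$, and $960$, so the Hessian is indefinite and the theorem of [7] does not apply.

Here $v^*(\theta)=\min(1.3,(2-\sqrt2)/\theta)$. Along this curve, $\ell_\theta=\frac12+\frac1{2u^2}-\frac1{\theta^2}$ is strictly increasing and has an interior zero. Thus $S$ is the single point $x^*\approx(1.0824,0.5412)$. The second derivatives there are about $3.81$, $27.8$, and $7.61$, so the Hessian is positive definite.

The objective therefore meets the requirements of Propositions 1 and 2. For estimators satisfying their error conditions, we can draw the following conclusions.

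1. All six algorithms converge with the schedule preferred in [7], namely $\beta_i=1/2$, $M_i=N_i=200+200i$, and $\gamma_n=\gamma_0/n$.
2. With that schedule, large $\gamma_0$, and nondegenerate SC noise, the error in $v$ has order $T^{-1/4}$.
3. With large $\gamma_0$ and weights $\min(1,\beta_0/i)$ for large $\beta_0$, the error is $O(T^{-1/2})$.

Two matters remain open. We have not found the smallest admissible constant $A$ in Proposition 2. We have also determined the relaxation threshold only for Algorithm 2; the behavior of Algorithms 3, 1′, 2′, and 3′ when (6) fails is not settled here.
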